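# The Price of Model-Free Feedback in Monotone Models of Dengue Vector Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Releases of *Wolbachia*-infected mosquitoes have to be planned with little knowledge of the population dynamics. We ask how much this ignorance costs. Releases are weekly, one mosquito is tested per week, and the cost is the number of batches released plus the cumulated uninfected fraction. We construct a single release law, which contains no model parameter. In every monotone two-compartment model where some uninterrupted release campaign costs at most $N$, its expected cost is at most
$$N\exp\big((1+o(1))\sqrt{\ln N\,\ln\ln N}\big)$$
plus three times the measurement delay. We prove that no law has a smaller constant in the exponent over this class. In arbitrary monotone models, the same bound holds relative to campaigns that tolerate being slowed down. In fixed finite dimension, up to the same delay term, the law is within a polylogarithmic factor of every campaign with a bounded number of peaks. Without such restrictions, an almost quadratic cost is unavoidable.

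## I. Introduction

The bacterium *Wolbachia* reduces the ability of *Aedes* mosquitoes to transmit dengue, and it can be established in the field by releasing infected insects [1]. Establishment is a threshold phenomenon. A campaign that is too small or too short is lost, while an oversized one wastes insects. The threshold depends on population size, fitness costs and larval competition, all of which are poorly known.

Optimal release schedules have been studied for given models [2], [3], [4], as have switching pulses for given monotone systems [5]. A stabilizing feedback was obtained in [6]. In [7] (see also [8]), Bliman argued for *model-free* principles resting on monotonicity, which would not require locating the threshold. He tested two of them on a four-compartment model, with an observer built from its equations, and listed measurement delays and impulsive releases as open issues. For sterile insects, model-based feedbacks are given in [9], [10], and a model-free controller is assessed by simulation in [11]. The cost of not knowing the plant has been quantified for linear systems [12], [13]. We know of no corresponding result for monotone systems.

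Our aim is to find how far Bliman's programme can be taken. Is there one law that works in all monotone models, and how does its cost compare with the optimal cost for a known model? For the measurements and the cost defined in Section II, we construct such a law and prove the following. The benchmarks are uninterrupted weekly campaigns, and a measurement delay $\delta$ adds at most $3\delta$ to each upper bound.

- For two-compartment models with arbitrary competitive nonlinearities and optimal cost at most $N$, the law costs at most $N\,\Pi(N)^{1+o(1)}$ in expectation, where
$$\Pi(N):=\exp\sqrt{\ln N\,\ln\ln N}.$$
No law achieves an exponent smaller than $1$.
- For any monotone model, the same upper bound holds relative to campaigns that remain successful when their phases are prolonged.
- In dimension $d$, the law is within a factor $(2d\log_2 2T)^{O(p)}$ of every campaign with $p$ peaks and duration $T$, even one that relies on exact timing.
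- If both the campaign and the dimension are unrestricted, every law pays almost the square of the optimal cost in some model.

Several ideas are borrowed. Stabilization by exhaustive search goes back to [14], and balancing expenses against losses is classical in online algorithms [15]. Doubling and harmonic allocation appear in [16], [17]. The recursion of Lemma 2 adapts subsequence majorization [18] and universal trees [19], [20]. The counting in Lemma 4 adapts the lower bound of [20]. In our setting the trees are weighted, and branches may be merged at a price. This trade-off produces $\Pi$.

Section II describes the models and proves a structural property of the two-compartment ones. Section III constructs the campaigns used by the law. The law and the upper bounds (Theorems 1 and 2) are in Section IV, and the lower bounds (Theorems 3 and 4) in Section V. Section VI treats the model of [7], and Section VII concludes.

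**Notations.** We write $\mathbb N=\{0,1,\dots\}$, $\lg=\log_2$ and $|z|_+=\max\{z,0\}$. The sum of a finite nonnegative sequence $w$ is $|w|$. A *block* of $w$ consists of consecutive terms, and juxtaposition denotes concatenation. A sequence *dominates* another of the same length if it is termwise at least as large. Terms $o(1)$ depend only on the size parameter, never on the model or the law.

## II. Modeling

### A. Model equations

In week $n\ge1$, a number $u_n\in\mathbb N$ of batches of infected mosquitoes is released.

**Definition 1.** A *monotone model* is a system
$$x_n=F(x_{n-1},u_n)$$
on a partially ordered set $(X,\preceq)$ with a least element $x^\circ$, together with an output $q:X\to[0,1]$. The map $F$ is nondecreasing in both arguments, and $q$ is nonincreasing. The model has *dimension* $d$ if $X\subset\mathbb R^d$ and, after changing the signs of some coordinates, $\preceq$ is the componentwise order.

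Here $x^\circ$ is the wild population and $q(x)$ is the uninfected fraction. Neither bistability nor smoothness is assumed.

**Definition 2.** A monotone model is a *two-compartment model* if $X=[0,U^*]\times\mathbb R_+$,
$$(U,W)\preceq(U',W')\iff U\ge U'\text{ and }W\le W',$$
and $F(x,u)=\varphi_1(x)+(0,u)$, where $(\varphi_t)_{t\ge0}$ is a continuous order-preserving semiflow on $X$.

The variables are the uninfected and infected populations, and $x^\circ=(U^*,0)$. By Kamke's theorem [21], this covers any Lipschitz system $\dot U=f(U,W)$, $\dot W=g(U,W)$ that leaves $X$ invariant, with $f$ nonincreasing in $W$ and $g$ nonincreasing in $U$. The competitive model of [3], with weekly releases, is a two-compartment model.

### B. Measurements and cost

One mosquito is tested each week. Given the past, the test of week $n$ is *negative*, written $Y_n=1$, with probability $q(x_n)$. Otherwise $Y_n=0$. The result becomes usable in some week between $n+1$ and $n+\delta+1$, and $\delta$ is unknown. A *law* is a possibly randomized rule that chooses $u_n$ from the usable results. The cost is
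$$J:=\sum_{n\ge1}\big(u_n+q(x_n)\big).$$
A batch is thus the quantity of mosquitoes whose price equals the loss caused by one unprotected week. A finite cost means that the releases stop and that the uninfected fraction is summable.

A *campaign* is a finite, possibly empty, sequence $v=(v_1,\dots,v_T)$ of positive integers. Note that $T\le|v|$. We write $x^v$ for the state reached from $x^\circ$ at the end of $v$, and $J(v)$ for the cost, from $x^\circ$, of $v$ followed by zeros. The optimal cost for a known model is
$$J^*:=\inf_v J(v).$$
A finite schedule with idle weeks becomes a campaign if one batch is released in each of them. So $J^*$ bounds from below the cost of every finite schedule, provided that idle weeks before the last release are charged one unit each.

Put $F_0:=F(\cdot,0)$ and define the *residual loss* $R(x):=\sum_{n\ge1}q(F_0^n(x))$. Then
$$|v|+R(x^v)\le J(v).\tag{1}$$
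The function $R$ is nonincreasing, and $R\circ F_0\le R$. Together with monotonicity, this gives two facts used throughout.

- A block of inputs dominating $v$ ends in a state $\succeq x^v$, whatever precedes it.
- If a campaign $w$ passes through a state $\succeq x$, then $R(x^w)\le R(x)$.

### C. Analysis of the open-loop system

**Definition 3.** A *prolongation* of a campaign $v$ is obtained by replacing each term with one or more consecutive copies of it. A sequence $w$ *covers* $v$ if some block of $w$ dominates a prolongation of $v$. The *timing-free cost* of $v$ is
$$\bar J(v):=|v|+\sup\{R(x^{\tilde v}):\ \tilde v\text{ a prolongation of }v\}.$$

Prolonging a phase of weak releases may ruin a campaign, so $\bar J(v)$ can be much larger than $J(v)$. With two compartments this can always be repaired.

**Lemma 1** (Timing is worth at most a factor 3). *In a two-compartment model, for every campaign $v$ there is a campaign $v'$ with $\bar J(v')\le3J(v)$.*

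*Proof.* Among the campaigns $w$ with $|w|\le|v|$ and $x^w\succeq x^v$, choose one of least length $T$. Let $x_n=(U_n,W_n)$, $0\le n\le T$, be its states, so that $\varphi_1(x_{n-1})=(U_n,W_n-w_n)$.

• 1. For $1\le n<T$, the relation $\varphi_1(x_n)\preceq x_n$ is impossible. Otherwise, releasing $w_n+w_{n+1}$ in week $n$ would give the state $x_n+(0,w_{n+1})\succeq x_{n+1}$, and $w$ could be shortened.

• 2. We show that $(U_n)$ is nonincreasing. Clearly $U_1\le U_0$. Suppose that $U_n\le U_{n-1}$ and $U_{n+1}>U_n$. By step 1, $W_{n+1}-w_{n+1}>W_n$. Hence $\varphi_t(x_n)-\varphi_t(x_{n-1})$ lies in the open positive quadrant for $t=1$, but not for $t=0$.

One of its components therefore vanishes at some $t<1$. At that time the two points are comparable for $\preceq$, so they are still comparable at time $1$. This is a contradiction.

• 3. We show that
$$\sum_{n=1}^T|W_{n-1}-W_n|_+\le|w|.\tag{2}$$
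Fix $s>0$. Call $n$ a descent if $W_n<s\le W_{n-1}$, and an ascent if $W_{n-1}<s\le W_n$. As $W_0=0$, these alternate and begin with an ascent. Match each descent $n$ with the preceding ascent $m$. By step 2, $x_{m-1}\preceq x_{n-1}$. Applying $\varphi_1$ gives
$$W_m-w_m\le W_n-w_n<s\le W_m.$$
So the number of descents is at most the number of $m$ with $s\in(W_m-w_m,W_m]$. Integration over $s$ yields (2).

• 4. Let $v'_n:=w_n+\lceil\,|W_{n-1}-W_n|_+\rceil$. By (2), $|v'|\le2|w|+T\le3|v|$. By step 2, $F(x_{n-1},v_n')$ is $\succeq x_{n-1}$ as well as $\succeq x_n$. From a state $\succeq x_{n-1}$, any positive number of applications of $v'_n$ thus leads to a state $\succeq x_n$. Every prolongation of $v'$ therefore ends in a state $\succeq x^v$, and (1) concludes. ∎

## III. Universal release campaigns

### A. A campaign that covers all smaller ones

For integers $M\ge2$ and $h\ge1$, define the levels
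$$r:=\lceil\sqrt M\rceil,\qquad a_0:=1,\qquad a_{i+1}:=r^{h-i}a_i\quad(0\le i<h).\tag{3}$$
Here we take for $h$ the least integer such that $a_h=r^{h(h+1)/2}\ge2^M$. Then $h\le M$ and, as $M\to\infty$,
$$h\sim\sqrt{2M\ln2/\ln r},\qquad\text{so that}\qquad r^h=\Pi(2^M)^{1+o(1)}.\tag{4}$$
For $0\le i\le h$ and $0\le m\le M$, let the campaign $\omega(i,m)$ be empty if $a_i\ge2^m$. Otherwise, let
$$\omega(i,m):=\omega(i,m-1)\ \ a_{i+1}\ \ \omega(i+1,m)\ \ a_{i+1}\ \ \omega(i,m-1).\tag{5}$$
Finally, put $\omega_M:=\omega(0,M)$.

**Lemma 2** (Universal covering). *The campaign $\omega_M$ covers every campaign $v$ with $|v|<2^M$, and $|\omega_M|\le2^M\,\Pi(2^M)^{1+o(1)}$.*

*Proof.*

• 1. All terms of $\omega(i,m)$ are at least $a_{i+1}$. We show by induction along (5) that it covers every $v$ with $|v|<2^m$ whose terms are at least $a_i$. If $a_i\ge2^m$, such a $v$ is empty.

For nonempty $v$, choose a position such that the terms strictly before it sum to at most $|v|/2$, and so do those strictly after it. Call a term *low* if it is smaller than $a_{i+1}$. Let $y$ be the last low term at or before the chosen position, and $y'$ the first low term after it. Then
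$$v=v^-\,y\,v^0\,y'\,v^+,$$
where $|v^\pm|<2^{m-1}$ and $v^0$ has no low term. If $y$ or $y'$ does not exist, the part $v^-y$ or $y'v^+$ is absent.

By induction, $v^-,v^0,v^+$ are covered by blocks, possibly empty, of the three campaigns on the right of (5). The two gaps between these blocks are nonempty, and their terms are at least $a_{i+1}$. They dominate repetitions of $y$ and of $y'$, so $v$ is covered.

• 2. Let $s(i,m):=2^{-m}|\omega(i,m)|$. When $2^m>a_i$,
$$s(i,m)=s(i,m-1)+s(i+1,m)+2^{1-m}a_{i+1}.$$
Summing over $m$ gives $s(i,m)\le4r^{h-i}+\sum_{m'\le m}s(i+1,m')$. Since $s(h,\cdot)=0$ and $\sum_{m'=0}^m\binom{m'+j}{j}=\binom{m+j+1}{j+1}$, downward induction on $i$ yields
$$s(i,m)\le4\sum_{j=0}^{h-i-1}\binom{m+j}{j}r^{h-i-j}.$$
Now $\binom{M+j}{j}\le(2M)^j/j!$ for $j\le M$. Hence $s(0,M)\le4r^he^{2\sqrt M}$, which is $\Pi(2^M)^{1+o(1)}$ by (4). ∎

### B. Campaigns with random peak dates

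A campaign has *$p$ peaks* if it is the concatenation of $p$ nonempty sequences, each of which is first nondecreasing and then nonincreasing. Its success may depend on the exact distances between the peaks. In finite dimension, a few wrongly timed attempts can replace one correctly timed attempt.

Fix positive integers $p,\mu,M$ and put $\ell:=2^M$. A *random lag* $t$ is drawn by choosing $s$ uniformly in $\{1,\dots,M+1\}$, and then $t$ uniformly in $\{1,\dots,2^s\}$. Define random sets of dates by
$$S_1:=\{0\},\qquad S_{i+1}:=\{0\}\cup\bigcup_{l=1}^{\mu}(S_i^l-t_l),$$
where the $S_i^l$ are copies of $S_i$, the $t_l$ are random lags, and all are independent. For $B\ge1$, let $\eta(p,\mu,M;B)$ be the campaign with terms
$$\eta_n:=\left\lceil\frac{B}{1+\operatorname{dist}(n,S_p)}\right\rceil,\qquad-2p\ell<n\le\ell.$$
The set $S_p$ lies in this range and has at most $p\mu^{p-1}$ elements. Therefore
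$$|\eta|\le3p\ell+2Bp\mu^{p-1}\big(1+\ln(3p\ell)\big).\tag{6}$$

**Lemma 3** (Finite dimension forgives timing errors). *In a monotone model of dimension $d$, let $v$ have $p$ peaks and length $T\le2^M$, and let $\mu=64d^2M$. With probability at least $3/4$, the following holds for all $B\ge3|v|$: from any initial state, $\eta(p,\mu,M;B)$ passes through a state $\succeq x^v$. For $p=1$ this holds surely, in every monotone model and for every $\mu$.*

*Proof.*

• 1. Let $\bar x_n$ be the states along $v$. Let $n_1<\dots<n_p$ be positions of maxima of its $p$ pieces. In the $i$-th piece, $(1+|n-n_i|)v_n\le|v|$. Thus
$$v_n\le\frac{|v|}{1+\operatorname{dist}(n,\{n_1,\dots,n_p\})}.\tag{7}$$
Call a set $S\ni0$ *$i$-good* if every input satisfying
$$u_n\ge\frac{3|v|}{1+\operatorname{dist}(n,S)},\qquad-2i\ell<n\le0,\tag{8}$$
brings every state to a state $\succeq\bar x_{n_i}$ at time $0$.

By (7), $S_1$ is $1$-good. Also by (7), if $S_p$ is $p$-good, then $\eta$ reaches a state $\succeq x^v$ at time $T-n_p$. It remains to show by induction that $S_i$ is $i$-good with probability at least $3/4$.

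• 2. Assume this for some $i<p$, and take the order to be componentwise. Put $g:=n_{i+1}-n_i$ and $I:=\{\lfloor g/4\rfloor,\dots,\lfloor g/2\rfloor\}$, so that $\#I\ge g/4$. For each coordinate $c$ and each $j\in I$, let
$$I_c(j):=\{j'\in I:\ \bar x^{\,c}_{n_i+j'}\ge\bar x^{\,c}_{n_i+j}\}.$$
For given $c$, fewer than $\#I/d$ indices $j$ satisfy $\#I_c(j)<\#I/d$. Indeed, they all belong to $I_c(j_0)$, where $j_0$ is one of them with the smallest coordinate. Hence some $j^*\in I$ satisfies $\#I_c(j^*)\ge g/(4d)$ for all $c$.

• 3. Say that the copy $l$ *serves* $c$ if $S_i^l$ is $i$-good and $t_l=g+j-j^*$ for some $j\in I_c(j^*)$. These values of $t_l$ lie in $[g/2,3g/2]$. By considering the least $s$ with $2^s\ge3g/2$, we see that each has probability at least $1/(3g(M+1))$.

A given copy thus serves $c$ with probability at least $1/(16d(M+1))$. The probability that some coordinate is served by no copy is at most $de^{-2d}<1/4$.

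• 4. Suppose that all coordinates are served. Let $u$ satisfy (8) for the set $S_{i+1}$ and the index $i+1$. If $l$ serves $c$, the state at time $-t_l$ is $\succeq\bar x_{n_i}$. Since $-t_l\in S_{i+1}$ and $j\le g/2$, (7) shows that the state at time $-t_l+j=j^*-g$ is $\succeq\bar x_{n_i+j}$. Its coordinate $c$ is therefore at least that of $\bar x_{n_i+j^*}$.

This holds for every $c$, so the state at time $j^*-g$ is $\succeq\bar x_{n_i+j^*}$. For $j^*<j\le g$ we have $j>g/4$, whence
$$v_{n_i+j}\le\frac{|v|}{1+\min\{j,g-j\}}\le\frac{3|v|}{1+g-j}\le u_{j-g}.$$
The state at time $0$ is thus $\succeq\bar x_{n_{i+1}}$, and $S_{i+1}$ is $(i+1)$-good. ∎

## IV. Feedback control principle and cost estimates

### A. Spending what has been lost

The number of negative tests is an unbiased estimate of the loss suffered so far. The principle is to spend a comparable amount on universal campaigns.

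For $k\in\mathbb N$, let $\Omega_k$ be the concatenation of the following campaigns, omitting those that do not exist:

- $\omega_M$, for the largest $M\ge2$ such that $|\omega_M|\le2^{k-1}$;
- for each triple $(p,\mu,M)$ of positive integers, with a freshly drawn set $S_p$, the campaign $\eta(p,\mu,M;B)$, for the largest integer $B\ge1$ such that its sum is at most $2^k/(10p^2\mu^2M^2)$.

Only finitely many triples contribute. Since $(\pi^2/6)^3<5$, we have $|\Omega_k|\le2^k$. The $\Omega_k$ are independent, and can be drawn before any measurement is made. The law is the following.

> **(B)** For each $k\in\mathbb N$, start $\Omega_k$ as soon as $2^k$ negative results are usable. Overlapping campaigns are added.

**Proposition 1** (Cost of the feedback). *In a monotone model, suppose that $\mathbb P(R(x^{\Omega_k})\le\rho)\ge3/4$ for all $k\ge k_0$. Then, from any initial state, law (B) satisfies*
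$$\mathbb EJ\le12\cdot2^{k_0}+3\rho+3\delta.$$

*Proof.*

• 1. Condition on the campaigns $\Omega_k$, and let $Z:=\sum_nY_n$. The total release is at most $\sum_{2^k\le Z}2^k\le2Z$, and $\mathbb E\sum_nq(x_n)=\mathbb EZ$. So $\mathbb EJ\le3\,\mathbb EZ$.

• 2. Let $k$ be the first index $\ge k_0$ with $R(x^{\Omega_k})\le\rho$. Let $\nu$ be the week in which the $2^k$-th negative sample is collected, with $\nu=\infty$ if there is none. Put $\sigma:=\nu+\delta+2^k$.

If $\nu$ is finite, $\Omega_k$ is completed by week $\sigma$, in a state $\succeq x^{\Omega_k}$. In all cases, therefore, $\sum_{n>\sigma}q(x_n)\le\rho$. Moreover,
$$Z\le2^{k+1}+\delta+\sum_{n>\sigma}Y_n.$$
The event $\{n>\sigma\}$ is determined by $Y_1,\dots,Y_{n-1}$, so the last sum has expectation at most $\rho$. Thus $\mathbb EZ\le2^{k+1}+\delta+\rho$.

• 3. We now average over the campaigns. By independence, $\mathbb P(k\ge k_0+j)\le4^{-j}$. Hence $\mathbb E\,2^k\le2^{k_0+1}$, which gives the result. ∎

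### B. General monotone models

**Theorem 1** (One law for all monotone models). *In every monotone model and from every initial state, law (B) has the following properties.*

*(i) If some campaign satisfies $\bar J(v)\le N$, then, with $o(1)\to0$ as $N\to\infty$,*
$$\mathbb EJ\le N\,\Pi(N)^{1+o(1)}+3\delta.$$

*(ii) If the model has dimension $d$, then for every campaign $v$ with $p$ peaks and length $T$,*
$$\mathbb EJ\le(Cd^2\lg2T)^{p+4}\,J(v)+3\delta,$$
*where $C$ is an absolute constant. For $p=1$ this holds in every monotone model, with $d$ replaced by $1$.*

*(iii) If $J^*<\infty$, then almost surely the releases stop and $\sum_nq(x_n)<\infty$.*

The factor in (ii) depends on the duration of the campaign, but not on the number of mosquitoes it uses.

*Proof of Theorem 1.*

• 1. For (i), take the least $M\ge2$ with $2^M>N$, and the least $k_0$ with $2^{k_0-1}\ge|\omega_M|$. For $k\ge k_0$, $\Omega_k$ contains some $\omega_{M'}$ with $M'\ge M$. By Lemma 2 it covers $v$, so $R(x^{\Omega_k})\le N$. Proposition 1 gives $\mathbb EJ\le48|\omega_M|+3N+3\delta$, and Lemma 2 bounds $|\omega_M|$.

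• 2. For (ii), take the least $M\ge1$ with $2^M\ge T$, so that $2^M\le2T\le2|v|$. Put $\mu:=64d^2M$. By (6),
$$|\eta(p,\mu,M;3|v|)|\le C_1|v|p^2\mu^{p-1}M$$
for an absolute constant $C_1$. Let $k_0$ be least with $2^{k_0}\ge10C_1|v|p^4\mu^{p+1}M^3$.

For $k\ge k_0$, $\Omega_k$ contains $\eta(p,\mu,M;B)$ with $B\ge3|v|$. By Lemma 3, Proposition 1 applies with $\rho=R(x^v)$. The bound follows from (1), $M\le\mu\le64d^2\lg2T$ and $p^4\le16^p$.

• 3. For (iii), a campaign of finite cost may be taken nonempty. It is dominated by a constant campaign, which has one peak and finite cost. By (ii), $\mathbb EJ<\infty$. ∎

**Remark 1.** Proposition 1 uses the plant only through the inequality $x_n\succeq F(x_{n-1},u_n)$. The upper bounds therefore hold for any seasonal, random or non-monotone plant that satisfies this inequality and is tested as in Section II-B. The benchmark is then computed in the monotone model $F$. □

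### C. Two-compartment models

With two compartments, the benchmark can be the optimal cost itself.

**Theorem 2** (Near-optimality without a model). *In every two-compartment model with $J^*\le N$, and from every initial state, law (B) satisfies*
$$\mathbb EJ\le N\,\Pi(N)^{1+o(1)}+3\delta.$$

*Proof of Theorem 2.* By Lemma 1, some campaign has timing-free cost at most $3N+3$. Apply Theorem 1(i). The constant factor is absorbed in the term $o(1)$. ∎

## V. Lower bounds

In this section $\delta=0$ and $x_0=x^\circ$. The laws may be randomized, and may be tuned to the size parameter.

### A. Two-compartment models

**Theorem 3** (Sharpness of Theorem 2). *For every large $N$ and every law, there is a two-compartment model with $J^*\le N$ in which*
$$\mathbb EJ\ge N\,\Pi(N)^{1-o(1)}.$$
*The model is a Lipschitz competitive differential system, with output $q=U/(U+W)$.*

We first find a random campaign that is hard to cover. We then build a model in which covering it is necessary.

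**Lemma 4** (A hard campaign). *For large $M$, there are a number $G=2^M\Pi(2^M)^{1+o(1)}$ and a random campaign $V$, with last term $1$ and $|V|\le2^M$, such that every finite nonnegative sequence $w$ satisfies*
$$\mathbb P(w\text{ covers }V)\le|w|/G.$$

*Proof.*

• 1. Use the levels (3), now with the largest $h$ such that
$$r^{h(h+1)/2}\,2^{(4r+1)h}\le2^M.$$
The first factor forces $h=O(\sqrt{M/\ln M})$. The second is then $2^{o(M)}$, so (4) still holds.

Let $b_1,\dots,b_{h-1}$ be independent and uniform in $\{2^1,2^2,\dots,2^{4r}\}$. Start from $P_h:=(a_h)$ and define, for $i=h-1,\dots,0$:

- $Q_i$ is $P_{i+1}$ followed by a *valley* of $|P_{i+1}|/a_i$ terms equal to $a_i$;
- $P_i$ is the concatenation of $b_i$ copies of $Q_i$, where $b_0:=\lfloor2^M/|Q_0|\rfloor$.

All these sums are multiples of $a_h$, so the valley lengths are integers. The terms of $P_i$ are at least $a_i$, and $|Q_i|=2|P_{i+1}|$. The choice of $h$ gives $|Q_0|\le2^M$. Hence $V:=P_0$ satisfies $2^{M-1}\le|V|\le2^M$, and it ends with $1$.

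• 2. Fix $w$. An *$i$-run* is a maximal block of $w$ whose terms are at least $a_i$. Let $e_i$ be the number of $i$-runs that cover $P_i$. Let $c_i$ be the largest number of disjoint blocks of $w$ that each dominate a prolongation of $Q_i$.

In such a block, the part corresponding to $P_{i+1}$ lies in a single $(i+1)$-run, which covers $P_{i+1}$. This run ends inside the block for at most $e_{i+1}$ of the blocks. In each of the other blocks, the part corresponding to the valley lies in the run, so its sum is at least $a_{i+1}|P_{i+1}|/a_i=r^{h-i}|P_{i+1}|$. Consequently,
$$c_i|P_{i+1}|\le e_{i+1}|P_{i+1}|+r^{i-h}|w|.\tag{9}$$

• 3. Let $1\le i<h$, and condition on $b_{i+1},\dots,b_{h-1}$. This fixes $Q_i$ and $c_i$. For an $i$-run $K$, let $c(K)$ be defined like $c_i$, with $K$ in place of $w$. Then $\sum_Kc(K)\le c_i$, and $K$ covers $P_i$ only if $b_i\le c(K)$.

The powers of two not exceeding $c(K)$ sum to at most $2c(K)$. The conditional expectation of $b_ie_i$ is thus at most $2c_i/(4r)$. Since $|P_i|=2b_i|P_{i+1}|$, we obtain
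$$\mathbb E\big[e_i\,|P_i|\big]\le\frac1r\,\mathbb E\big[c_i\,|P_{i+1}|\big].\tag{10}$$

• 4. Put $\Gamma_i:=\mathbb E[c_i\,|P_{i+1}|]$. As $e_h|P_h|\le|w|$, (9) gives $\Gamma_{h-1}\le(1+1/r)|w|$. By (9) and (10), $\Gamma_{i-1}\le\Gamma_i/r+r^{i-1-h}|w|$. It follows that
$$\Gamma_i\le(r+h-i)\,r^{i-h}|w|.$$
If $w$ covers $V$, then $c_0\ge b_0$, so $c_0|P_1|\ge|V|/2\ge2^{M-2}$. Markov's inequality and (4) give the claim with $G:=2^{M-2}r^h/(r+h)$. ∎

*Proof of Theorem 3.* Take the largest $M$ with $10\cdot2^M\le N$. Let $G$ be as in Lemma 4, and put $H:=\lfloor G/16\rfloor$.

• 1. *The model.* Let $V=(V_1,\dots,V_T)$ be a value of the random campaign, and put $V_j:=0$ for all other $j$. Let $\alpha$ be the piecewise affine function on $[-1,T+1]$ with $\alpha(j)=\max\{V_j,V_{j+1}\}$ at the integers. It vanishes at both ends, and $\alpha\ge V_j$ on $[j-1,j]$.

Put $\Lambda:=\max\{2T,4H^2\}$, $U^*:=\Lambda(T+2)$ and $z:=T+1-U/\Lambda$. Consider
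$$\begin{aligned}\dot U&=-\Lambda\min\{1,\ U,\ \Lambda(W-\alpha(z))\},\\ \dot W&=-W\ln2+|1-U|_+\min\{W,1\}.\end{aligned}$$
This system is Lipschitz and competitive, and it leaves $X$ invariant. It has the wild equilibrium $(U^*,0)$, where $z=-1$, and the infested equilibrium $(0,1/\ln2)$. Release $n$ takes place at time $t=n$, and we set $q(0,0):=1$. Note that $\dot z=\min\{1,U,\Lambda(W-\alpha(z))\}$.

• 2. *The optimal cost.* Apply $v_n:=2+2\max\{V_{n-2},V_{n-1},V_n\}$ for $1\le n\le T+2$. On $[n,n+1)$ we have $W\ge v_n/2\ge1+\max_{[n-2,n-1]}\alpha$. Hence $z(t)=t-2$ from $t=1$ until the time $t^*=T+3-1/\Lambda$ at which $U=1$.

For $U\le1$ we have $\alpha(z)=U/\Lambda$, since $V_T=1$. So $\dot U=-\Lambda U$ as long as $U\le\min\{1,W\}$. For $t\ge t^*$ it follows that $U=e^{-\Lambda(t-t^*)}$ and $W\ge2^{-(t-t^*)}$. The loss after week $T+2$ is therefore less than $2$, and
$$J^*\le|v|+T+4\le9|V|+8\le N.$$

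• 3. *A counter.* For an arbitrary input $u$, let
$$w_n:=2\sum_{j\le n}2^{j-n}u_j.\tag{11}$$
Put $\xi_0:=0$ and, until $\xi$ reaches $T$,
$$\xi_n:=\max\{j:\ 0\le j\le\xi_{n-1}+1,\ V_j\le w_n\}.$$
We claim that if $\xi$ reaches $T$ in week $n^*$, then $(w_1,\dots,w_{n^*})$ covers $V$.

Let $t_j$ be the last $n\le n^*$ with $\xi_{n-1}<j$. Then $t_1<\dots<t_T=n^*$, $\xi_{t_j-1}=j-1$, and $\xi_n\ge j$ for $t_j\le n\le n^*$. For $j<T$ and $t_j\le n<t_{j+1}$, we have
$$V_i\ge V_j\quad\text{whenever }j\le i\le\xi_n.$$
Indeed, this is trivial for $n=t_{j+1}-1$. It passes from $n$ to $n-1$, because $\xi_n<i\le\xi_{n-1}$ implies $V_i>w_n\ge V_{\xi_n}\ge V_j$. Hence $w_n\ge V_j$ on $[t_j,t_{j+1})$. Also $w_{t_T}\ge V_T$, which proves the claim.

• 4. *Covering is necessary.* Suppose that $(w_1,\dots,w_\theta)$ does not cover $V$, so that $\xi_n<T$ for $n\le\theta$. We show by induction that $z(n+1)\le\xi_n$ for $n\le\theta$, starting from $z(1)=-1$.

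On $[n,n+1)$ we have $z\le\xi_{n-1}+1\le T$, so $U\ge\Lambda$. Thus $W$ halves each week, $W(n)=w_n/2$, and $W\le w_n/2$ on this interval. If $\xi_n=\xi_{n-1}+1$, there is nothing more to prove.

Otherwise, every $j$ with $\xi_n<j\le\xi_{n-1}+1$ satisfies $V_j>w_n$. So $\alpha(z)-W\ge1/2$ and $\dot z\le-\Lambda/2\le-T$ whenever $z\in[\xi_n,\xi_{n-1}+1]$. This gives $z(n+1)\le\xi_n$. In particular,
$$1-q(x_n)\le\frac{u_1+\dots+u_n}{\Lambda},\qquad1\le n\le\theta.\tag{12}$$

• 5. *The law.* For fixed random choices of the law, let $u^\circ$ be the input it produces when all tests are negative. This input does not depend on $V$. Let $\theta$ be the largest $n\le H$ with $u_1^\circ+\dots+u_n^\circ\le H$.

The sequence $(w_1,\dots,w_\theta)$ given by (11) for $u^\circ$ has sum at most $4H\le G/4$. By Lemma 4 and averaging, some value of $V$ is covered with probability at most $1/4$ over the choices of the law. Take the corresponding model.

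Suppose that $V$ is not covered. By (12), each of the first $\theta$ tests, given that the earlier ones were negative, is positive with probability at most $H/\Lambda\le1/(4H)$. So, with total probability at least $(3/4)^2>1/2$, $V$ is not covered and the first $\theta$ tests are all negative.

On this event the law follows $u^\circ$ up to week $\theta+1$. If $\theta<H$, it releases more than $H$ batches. If $\theta=H$, its loss is at least $H/2$. Hence $\mathbb EJ\ge H/4=N\,\Pi(N)^{1+o(1)}$. ∎

**Remark 2.** Theorem 3 remains true with any fixed number of tests per week. It suffices to multiply $\Lambda$ by this number. □

### B. Models with many compartments

Theorem 2 does not extend to all monotone models.

**Theorem 4** (Almost quadratic cost). *For every integer $T\ge2$ and every law, there is a monotone model of dimension $T+1$ with $J^*\le5T\lg T$ and $\mathbb EJ\ge T^2/5$.*

*Proof of Theorem 4.* Let $p:=\lceil2\lg T\rceil$, and draw $t_1,\dots,t_p$ independently and uniformly in $\{0,\dots,T-1\}$. The state consists of the last $T$ releases and a flag $\chi\in\{0,1\}$, all initially zero, and $q:=1-\chi$. The flag is permanently set in week $n$ if $u_{n-t_i}\ge T$ for all $i$. This model is monotone. A campaign of length $T$, with at most $p$ terms equal to $T$ and the others equal to $1$, sets the flag. So $J^*\le(p+2)T\le5T\lg T$.

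Define $u^\circ$ and $\theta$ as in step 5 above, with $H:=\lfloor T^2/2\rfloor$. At most $T/2$ of the first $\theta$ terms of $u^\circ$ reach $T$. The probability that $u^\circ$ sets the flag by week $\theta$ is therefore at most $H2^{-p}\le1/2$. If it does not, the cost is at least $H$. For some choice of the $t_i$, we thus have $\mathbb EJ\ge H/2\ge T^2/5$. ∎

## VI. Application to the four-compartment model

Between releases, the normalized larvae–adult model of [6], [7] reads
$$\begin{aligned}\dot L_U&=\gamma_U\mathcal R_0^U\tfrac{A_U^2}{A_U+A_W}-(1+L_U+L_W)L_U,&\qquad\dot A_U&=L_U-\gamma_UA_U,\\ \dot L_W&=\gamma_W\mathcal R_0^WA_W-(1+L_U+L_W)L_W,&\dot A_W&=L_W-\gamma_WA_W,\end{aligned}$$
with $0<\gamma_U<\gamma_W$ and $\mathcal R_0^U>\mathcal R_0^W>1$. For each population, put $L^*:=\mathcal R_0-1$ and $A^*:=L^*/\gamma$.

Let a week last $\tau$ time units, and let a batch add $\beta\in(0,1]$ to $A_W$. Thus $1/\beta$ measures the population size in batches. Take $q:=A_U/(A_U+A_W)$, with $q:=1$ when there are no adults. By [7, Theorem 1], this is a monotone model on
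$$X=\{x\in\mathbb R_+^4:\ L_U\le L_U^*,\ A_U\le A_U^*\},$$
with least element $x^\circ=(L_U^*,A_U^*,0,0)$.

**Corollary 1** (Infestation at a cost proportional to the optimum). *There is a constant $\kappa$, depending on $\gamma_U,\gamma_W,\mathcal R_0^U,\mathcal R_0^W,\tau$ but not on $\beta$, such that law (B) satisfies $\mathbb EJ\le\kappa J^*+3\delta<\infty$ from every state of $X$. Almost surely, the releases stop and the state converges to $(0,0,L_W^*,A_W^*)$.*

*Proof.* At the wild and the infested equilibria, the Jacobian is block triangular. Its $2\times2$ diagonal blocks have negative trace and positive determinant. Both equilibria are thus exponentially stable. The constants $\kappa_i>0$ below do not depend on $\beta$.

• 1. Adding $a$ to $A_W$ each week keeps $A_W\ge ae^{-\gamma_W\tau}$. For large $a$, this ensures that $A_W\ge A_W^*$, that $q\le1/(2\mathcal R_0^U)$, and that $\dot L_W\ge1$ whenever $L_W\le L_W^*$. As in the adult-release principle of [7], the wild population then decays:
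$$\tfrac{d}{dt}\big(L_U+\tfrac34A_U\big)\le-\tfrac14(L_U+\gamma_UA_U).$$
Choose $\varepsilon>0$ so small that $R(\varepsilon,\varepsilon,L_W^*,A_W^*)<\infty$. After some number $T$ of weeks, the state is $\succeq(\varepsilon,\varepsilon,L_W^*,A_W^*)$. The constant campaign with $T$ terms $\lceil a/\beta\rceil$ therefore costs at most $\kappa_1/\beta$. Theorem 1(ii) gives $\mathbb EJ\le\kappa_2/\beta+3\delta$.

• 2. For a suitable norm, there is a ball around $x^\circ$ on which $q\ge1/2$ and $F_0$ does not increase the distance to $x^\circ$. A campaign with $\beta|v|<\kappa_3$ never leaves this ball, so its cost is infinite. Thus $J^*\ge\kappa_3/\beta$, which proves the cost bound.

• 3. Almost surely, the releases stop and $q(x_n)\to0$. The solution is then bounded, by the quadratic mortality. So $A_U\to0$ along the weekly dates, and at all times because $\dot A_U\ge-\gamma_UA_U$. The first equation then gives $L_U\to0$.

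Eventually $A_W>0$. We compare $(L_W,A_W)$ with the cooperative systems obtained by freezing $L_U$ at $0$ and at a small $\varepsilon$. For $0\le\varepsilon<\mathcal R_0^W-1$, their nonzero solutions tend to $(\mathcal R_0^W-1-\varepsilon)(1,1/\gamma_W)$ [7, Sections II-C and IV-A]. Letting $\varepsilon\to0$ concludes. ∎

## VII. Concluding remarks

Monotonicity alone is enough to design a successful release law. Law (B) uses impulsive releases and one delayed test per week, needs no observer, and stops by itself whenever some campaign has finite cost. Over the class of two-compartment models with optimal cost at most $N$, the least achievable worst-case expected cost without delay is $N\,\Pi(N)^{1+o(1)}$. Law (B) attains it without knowing $N$.

The constants have not been optimized and are large, so the law is not a ready field protocol. Weekly production is assumed unlimited. The models of Theorem 3 have oscillating nonlinearities, and narrower classes may have a smaller price. Two questions remain open: whether the model of Section VI admits a subpolynomial price against all campaigns, uniformly in its parameters, and what the exact price is in each fixed dimension $d\ge3$.
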